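\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont,times}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}[1]{\mathds{1}\{#1\}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\oracle}{\mathrm{Oracle}}
\newcommand{\Obs}{\mathrm{Obs}}
\newcommand{\tV}{\widetilde{V}}

\begin{document}

\title{A Counting Proof of the Regret Bound for Online Influence Maximization under Decreasing Cascades}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Kong, Xie, Wang, Yao and Li that their algorithm DC-UCB has regret $O(nm\sqrt{T\log T})$ for online influence maximization under the decreasing cascade model. All activation attempts are decided by a table of uniform random numbers drawn in advance. An entry is a \emph{near miss} if it lies just above the threshold for success. We show that, up to an additive term independent of $T$, the regret is at most $n$ times the expected number of near misses in the table, a quantity that does not involve the algorithm. The proof uses no triggering probabilities and no smoothness condition. Its only outside ingredient is Hoeffding's inequality. The same count gives the problem-dependent bound, and both bounds come with smaller constants than the original ones.
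\end{abstract}

\section{Introduction}

Influence maximization asks which users of a social network should be given a piece of information so that it reaches as many users as possible \citep{kempe2003}. The answer depends on how information spreads. In the independent cascade (IC) model, an attempt to convince a user is unaffected by earlier attempts. In the decreasing cascade (DC) model of \citet{kempe2005}, each failed attempt can make the user harder to convince, as happens in a saturated market.

The success probabilities are rarely known in practice. In online influence maximization (OIM), an agent learns them by choosing seed sets over $T$ rounds and watching the resulting cascades. \citet{kong2023} formulated this problem under DC and proposed the algorithm DC-UCB. Their main theorem bounds its regret by $O(nm\sqrt{T\log T})$ on a graph with $n$ nodes and $m$ edges. The difficulty is that some parameters are observed very rarely, at rates that change with the seed set. Existing analyses meet it with a triggering probability modulated (TPM) smoothness condition, which weights the error in each parameter by the probability of observing that parameter.

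In this paper we prove the theorem, for the same algorithm, feedback and oracle, without introducing these probabilities. We run the real cascade and the agent's optimistic cascade on the same random numbers. The optimistic one can get ahead only if the real one uses up a number lying just above its success threshold. Each number is used up at most once, so it suffices to count such numbers in a table drawn before the game begins. The complete proof is in Sections~\ref{sec:compare} and~\ref{sec:count}. Two short appendices derive the other two theorems of \citet{kong2023}, namely the problem-dependent bound and the TPM condition.

\section{Related Work}

\citet{chen2016} treat OIM under IC as a combinatorial bandit with probabilistically triggered arms. Their bounds depend on the smallest triggering probability. \citet{wang2017} remove this dependence through the TPM condition. They verify the condition by an influence tree decomposition, and they analyze the regret by sorting actions into groups of similar triggering probability. \citet{wen2017} derive a related inequality, written in terms of the observed edges, from a Markov chain description of the diffusion. \citet{kong2023} establish a TPM condition under DC and then follow the group analysis, which needs a counter for each group and a second concentration event.

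The groups are already known to be avoidable. The triggering probability equivalence of \citet{liu2023} replaces triggering probabilities by observation indicators inside an expectation; see also the general framework of \citet{liu2024}. Both works take a smoothness condition as a hypothesis. The shortest route to the theorem that we know from the literature therefore has four parts besides the usual confidence argument: prove monotonicity of the spread, prove the TPM condition, convert triggering probabilities back into observations, and sum the confidence radii along the run. Here one deterministic lemma replaces the first two parts. The third disappears, and the fourth becomes a count in a fixed table.

Several of our ingredients are borrowed. Fixing the randomness of a cascade in advance is standard \citep{kempe2003}, and the TPM proof of \citet{kong2023} also looks for an attempt on which two coupled cascades disagree. Our table is the stack-of-rewards model \citep[Chapter~4]{lattimore2020} with uniform entries. The treatment of the confidence intervals and the oracle follows \citet{chen2016} and \citet{wang2017}, and \citet{kong2023} observed that capping preserves optimism. Appendix~\ref{app:gap} adapts the reverse amortization of \citet{wang2017}, which is related to the clipping of \citet{simchowitz2019}. What we add is the charging of the regret to individual entries of the table.

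\section{Setting}\label{sec:setting}

We use the model of \citet{kong2023}. Let $G=(V,E)$ be a directed graph with $n$ nodes and $m\ge1$ edges, and let $N(v)$ be the set of in-neighbors of $v$. Let $\tV\le n$ be the largest number of nodes reachable from one node, counting the node itself. The set of \emph{arms} is
\[
\cA=\{(v,i): v\in V,\ 1\le i\le |N(v)|\},\qquad |\cA|=m .
\]
Arm $a=(v,i)$ stands for the $i$-th attempt to activate $v$. It has an unknown success probability $p_a=p_v(i)$, and $p_v(1)\ge p_v(2)\ge\cdots$ for every $v$.

A cascade begins with a seed set $S$ of active nodes. In the step after its activation, a node makes one attempt on each out-neighbor that is still inactive. Attempts are made one at a time, and a successful attempt activates its target. The cascade ends when no attempts remain. An arm is \emph{observed} if the corresponding attempt is made, which happens at most once per cascade. The order of attempts within a step affects neither the observed arms nor their outcomes, so we fix one.

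For $q,x\in[0,1]^{\cA}$, consider the deterministic cascade from $S$ in which attempt $a$ succeeds exactly when $x_a\le q_a$. Write $A(S,q,x)$ for its final active set and $\Obs(S,q,x)$ for its set of observed arms. When $x$ is uniform on $[0,1]^{\cA}$, this is the random cascade with probabilities $q$. Its \emph{influence spread} is $r(S,q)=\E_x|A(S,q,x)|$.

Let $\cS=\{S\subseteq V:|S|\le K\}$ and $\opt_q=\max_{S\in\cS}r(S,q)$. Given a DC vector $q$, an $(\alpha,\beta)$-approximation oracle uses fresh randomness to return $S\in\cS$ with $\PP(r(S,q)\ge\alpha\,\opt_q)\ge\beta$, where $\alpha,\beta\in[0,1]$. In round $t$ the agent chooses $S_t\in\cS$, a new cascade runs under $p$, and the agent sees the observed arms with their outcomes. The regret is
\[
R(T)=\sum_{t=1}^T\E\big[\alpha\beta\,\opt_p-r(S_t,p)\big].
\]
The gap of a seed set is $\Delta_S=\max\{0,\alpha\,\opt_p-r(S,p)\}$, and $\Delta_{\max}=\max_{S\in\cS}\Delta_S\le n$.

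\section{The DC-UCB Algorithm}

Algorithm~\ref{alg} restates DC-UCB. Here $s_{t,a}$ is the number of observations of arm $a$ before round $t$, and $\hat p_{t,a}$ is the fraction of them that were successes.

\begin{algorithm}[ht]
\caption{DC-UCB \citep{kong2023}}\label{alg}
\begin{algorithmic}[1]
\FOR{$t=1,2,\ldots$}
\STATE For each arm $a$, set $\bar p_{t,a}=\min\big\{1,\ \hat p_{t,a}+\sqrt{3\ln t/(2s_{t,a})}\big\}$, or $\bar p_{t,a}=1$ if $s_{t,a}=0$
\STATE For each arm $(v,i)$, set the capped index $q_{t,(v,i)}=\min_{j\le i}\bar p_{t,(v,j)}$
\STATE Play $S_t=\oracle(G,K,q_t)$ and update the counts and means of the observed arms
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Regret Bounds}

The main theorem is the problem-independent bound, Theorem~1 of \citet{kong2023}.

\begin{theorem}\label{thm:free}
For every $T\ge2$, the regret of DC-UCB satisfies
\[
R(T)\le 2\tV m\sqrt{6T\ln T}+\tV m+\frac{\pi^2}{3}m\Delta_{\max}=O\big(nm\sqrt{T\log T}\big).
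\]
\end{theorem}

The leading constant is $2\sqrt6<5$, where the original proof gives $48$.

The problem-dependent bound needs more notation. Let $P_a^S$ be the probability that arm $a$ is observed in the cascade from $S$ under $p$. Put
\[
\Delta^a_{\min}=\min\{\Delta_S: S\in\cS,\ \Delta_S>0,\ P^S_a>0\},\qquad \Delta_{\min}=\min_{a\in\cA}\Delta^a_{\min},
\]
with the conventions $\min\emptyset=\infty$ and $1/\infty=0$.

\begin{theorem}\label{thm:gap}
For every $T\ge2$, the regret of DC-UCB satisfies
\[
R(T)\le\sum_{a\in\cA}\frac{24\tV^2m\ln T}{\Delta^a_{\min}}+2\tV m+\frac{\pi^2}{3}m\Delta_{\max}.
\]
When $\Delta_{\min}$ is finite, this is $O(n^2m^2\ln T/\Delta_{\min})$.
\end{theorem}

Theorem~2 of \citet{kong2023} has $576$ in place of $24$, has $4\tV m$ in place of $2\tV m$, and carries a further logarithmic term that counts the action groups.

\subsection{Comparing Two Cascades under the DC Model}\label{sec:compare}

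The following deterministic lemma is all that we need to know about the diffusion.

\begin{lemma}\label{lem:compare}
Let $S\subseteq V$ and $p,q,x\in[0,1]^{\cA}$ be arbitrary, and put $A=A(S,p,x)$ and $B=A(S,q,x)$. Every $v\in B\setminus A$ is reachable inside $B\setminus A$ from a node $u$ that has an arm $a=(u,i)\in\Obs(S,p,x)$ with $p_a<x_a\le q_a$. Consequently,
\begin{equation}\label{eq:compare}
|B|-|A|\le\tV\cdot\#\{a\in\Obs(S,p,x): p_a<x_a\le q_a\}.
\end{equation}
\end{lemma}

\begin{proof}
Among the nodes from which $v$ is reachable inside $B\setminus A$, including $v$, let $u$ be the first to be activated under $q$. It is not a seed, so it is activated by some attempt $a=(u,i)$, and $x_a\le q_a$. The first $i$ attempts on $u$ come from $i$ distinct in-neighbors activated before $u$. By the choice of $u$, all of them lie in $A$. Under $p$ the node $u$ stays inactive, so it receives an attempt from each of these $i$ nodes, and every attempt on it fails. Hence $a\in\Obs(S,p,x)$ and $x_a>p_a$. Inequality~\eqref{eq:compare} follows because each $u$ reaches at most $\tV$ nodes.
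\end{proof}

If $q\le p$ coordinatewise, the right side of \eqref{eq:compare} is zero. Averaging over $x$ shows that $r(S,\cdot)$ is \emph{monotone}.

\subsection{Counting Near Misses}\label{sec:count}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
\textbf{The table.} Before the game, draw independent uniform numbers $U_{a,s}\in[0,1]$ for $a\in\cA$ and $0\le s<T$, independently of the oracle's randomness. Run the cascade of round $t$ on the vector $X_t=(U_{a,s_{t,a}})_{a\in\cA}$. We say that the round \emph{uses} the entry $U_{a,s_{t,a}}$ if $a\in\Obs(S_t,p,X_t)$. The count of $a$ then increases, so no entry is used twice.

Let $H_t$ consist of $S_1,\ldots,S_t$ and the feedback before round $t$. A possible value $h$ of $H_t$ fixes all the counts $s_{t,a}$. Whether $H_t=h$ is then decided by the oracle's randomness and the entries $U_{a,s}$ with $s<s_{t,a}$. Hence $X_t$ is uniform on $[0,1]^{\cA}$ given $H_t$. In particular, the table generates the game with the correct law.

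Put $w_0=1$ and $w_s=\sqrt{6\ln T/s}$ for $s\ge1$. Call the entry $U_{a,s}$ a \emph{near miss} if
\[
p_a<U_{a,s}\le p_a+w_s ,
\]
and let $M_t$ be the number of near misses used in round $t$.

\medskip\noindent\textbf{Optimism.} Let $\cC_t$ be the event that $|\hat p_{t,a}-p_a|\le\sqrt{3\ln t/(2s_{t,a})}$ for all $a$ with $s_{t,a}\ge1$. By the inequality of \citet{hoeffding1963}, an average of $s$ independent Bernoulli variables is more than $\varepsilon$ away from its mean with probability at most $2e^{-2s\varepsilon^2}$. Apply this to the outcomes $\one{U_{a,0}\le p_a},\ldots,\one{U_{a,s-1}\le p_a}$ for every $a$ and $1\le s<t$. A union bound gives $\PP(\cC_t^c)\le mt\cdot2t^{-3}=2m/t^2$. On $\cC_t$ we have $p_a\le\bar p_{t,a}\le p_a+w_{s_{t,a}}$. Capping can only lower an index, and $q_{t,(v,i)}\ge\min_{j\le i}p_v(j)=p_v(i)$. So on $\cC_t$,
\begin{equation}\label{eq:window}
p_a\le q_{t,a}\le p_a+w_{s_{t,a}}\qquad\text{for all }a\in\cA .
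\end{equation}

Let $\cD_t=\{r(S_t,q_t)\ge\alpha\,\opt_{q_t}\}$ and $\cE_t=\cC_t\cap\cD_t$. Since $\PP(\cD_t)\ge\beta$ and $r\ge0$, the expected regret of round $t$ is at most $\E[\one{\cD_t}(\alpha\,\opt_p-r(S_t,p))]\le\E[\one{\cD_t}\Delta_{S_t}]$. Splitting according to $\cC_t$ and summing over $t$,
\begin{equation}\label{eq:reduce}
R(T)\le\sum_{t=1}^T\E\big[\one{\cE_t}\Delta_{S_t}\big]+\frac{\pi^2}{3}m\Delta_{\max}.
\end{equation}

\medskip\noindent\textbf{The count.} Both $q_t$ and $\cE_t$ are determined by $H_t$. On $\cE_t$, monotonicity shows that $r(S_t,q_t)$ is at least $\alpha\,\opt_p$ and at least $r(S_t,p)$. Therefore, on $\cE_t$,
\begin{equation}\label{eq:key}
\begin{aligned}
\Delta_{S_t}&\le r(S_t,q_t)-r(S_t,p)\\
&=\E\big[\,|A(S_t,q_t,X_t)|-|A(S_t,p,X_t)|\ \big|\ H_t\big]\ \le\ \tV\,\E[M_t\mid H_t].
\end{aligned}
\end{equation}
The last step is \eqref{eq:compare}: by \eqref{eq:window}, every arm counted there uses a near miss. No entry is used twice, so $\sum_tM_t$ is at most the number of near misses in the whole table. The entry $U_{a,s}$ is a near miss with probability at most $w_s$. Thus the sum in \eqref{eq:reduce} is at most
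\[
\tV\,\E\sum_{t=1}^TM_t\le\tV m\sum_{s=0}^{T-1}w_s\le\tV m\big(1+2\sqrt{6T\ln T}\big).\qedhere
\]
\end{proof}

\section{Conclusion}

The regret bound of DC-UCB follows from a deterministic comparison of two cascades and a count of near misses in a fixed table. Rarely observed arms need no special treatment, because an arm is charged only when one of its entries is used up.

Lemma~\ref{lem:compare} relies on an attempt being identified by its target and the number of earlier failures. \citet{kong2023} ask about DC models in which the success probability also depends on the node making the attempt. Finding an analogue of the lemma for such models would be a natural first step toward that question.

\appendix

\section{Proof of Theorem~\ref{thm:gap}}\label{app:gap}

Keep the notation of Section~\ref{sec:count} and put $\varepsilon_a=\Delta^a_{\min}/(2\tV m)$. Call a near miss \emph{narrow} if $U_{a,s}\le p_a+\varepsilon_a$, and \emph{wide} otherwise. Let $W_t$ be the number of wide near misses used in round $t$.

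Condition on a history $H_t$ for which $\cE_t$ holds and $\Delta_{S_t}>0$. Almost surely, only arms with $P_a^{S_t}>0$ are observed. The current entry of such an arm is a narrow near miss with probability at most $\varepsilon_a\le\Delta_{S_t}/(2\tV m)$. Narrow near misses therefore contribute at most $\Delta_{S_t}/2$ to the right side of \eqref{eq:key}, and so
\[
\Delta_{S_t}\le2\tV\,\E[W_t\mid H_t]\qquad\text{on }\cE_t .
\]
This inequality is trivial when $\Delta_{S_t}=0$. The expected number of wide near misses among the entries of arm $a$ is at most
\[
\sum_{s=0}^{T-1}(w_s-\varepsilon_a)_+\le1+\int_0^\infty\Big(\sqrt{6\ln T/s}-\varepsilon_a\Big)_+\,ds=1+\frac{6\ln T}{\varepsilon_a},
\]
where $y_+=\max\{y,0\}$. Since no entry is used twice, the sum in \eqref{eq:reduce} is at most
\[
2\tV\sum_{a\in\cA}\Big(1+\frac{6\ln T}{\varepsilon_a}\Big)=2\tV m+\sum_{a\in\cA}\frac{24\tV^2m\ln T}{\Delta^a_{\min}} .
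\]
This proves the theorem. \qed

\section{Recovering the TPM Condition}

Neither regret bound needs the TPM condition, Theorem~3 of \citet{kong2023}, but it too follows from Lemma~\ref{lem:compare}. Let $V_{S,v}$ be the set of nodes that lie on some path from $S$ to $v$.

\begin{theorem}
If $p\le q$ coordinatewise, then for every seed set $S$,
\[
r(S,q)-r(S,p)\le\sum_{v\in V\setminus S}\ \sum_{u\in V_{S,v}}\ \sum_{i=1}^{|N(u)|}P^S_{(u,i)}\,\big[q_u(i)-p_u(i)\big].
\]
\end{theorem}

\begin{proof}
Let $v\in B\setminus A$ and $u$ be as in Lemma~\ref{lem:compare}. Since $u$ receives an attempt under $p$, it has an in-neighbor that is reachable from $S$ inside $A$. Joining that path to the path from $u$ to $v$ inside $B\setminus A$ shows that $u\in V_{S,v}$. Hence
\[
|B|-|A|\le\sum_{v\in V\setminus S}\ \sum_{u\in V_{S,v}}\ \sum_{i=1}^{|N(u)|}\one{(u,i)\in\Obs(S,p,x)}\,\one{p_u(i)<x_{(u,i)}\le q_u(i)} .
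\]
Now let $x$ be uniform. The cascade does not consult $x_a$ before making attempt $a$, so the event $\{a\in\Obs(S,p,x)\}$ is independent of $x_a$. Taking expectations gives the claim.
\end{proof}

\end{document}
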